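# The Worst-Case Time of Resilient Quantized Consensus in Multi-Hop Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long the quantized multi-hop mean subsequence reduced algorithm of Yuan and Ishii takes to reach agreement. The network is directed, has $n$ agents, and is strictly robust for $f\ge1$ adversaries and $l$ relay hops, where $fl\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. The agents use equal weights and unbiased random rounding, and there are no delays. For synchronous updates and $f\ge\ln n\cdot\ln(2l)$, we prove that the worst-case expected time from binary inputs is $n^{\Theta(ln^2)}$, so the relay range $l$ multiplies the exponent. For one hop and one adversary, the time is already $2^{\Omega(n^2)}$. The adversaries in these bounds only broadcast a constant. Under the same condition on $f$, we find the order of the exponent for randomized updates with any probability $p\ge1/n$. At $p=1/n$, the time falls to $n^{\Theta(l\,n)}$. The lower bounds come from embedding a pebbling game in the trimming rule.

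## I. Introduction

Mean subsequence reduced (MSR) algorithms let a network reach consensus although some of its agents are faulty. Each agent discards the extreme values it receives and averages the others [3], [4]. Relaying values over several hops weakens the connectivity that these algorithms need [5]–[7]. If the average is rounded at random to an integer, the agents can agree exactly. Dibaji, Ishii and Tempo [2] proposed such an algorithm for one hop. Yuan and Ishii [1] extended it to the quantized multi-hop weighted MSR (QMW-MSR) algorithm, and identified strict robustness with $l$ hops as the condition for tolerating Byzantine agents.

These works prove almost sure agreement and state no bound on the time it takes. The convergence time is posed as an open problem in [2, Remark 3.4]. In [1], the algorithm is presented as a lightweight alternative to flooding, and it is remarked that longer relays speed up convergence.

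Polynomial bounds are known for several quantized averaging protocols without adversaries [8]–[10]. As noted in [2], those analyses are hard to apply when trimming changes the directed graph at every step. With adversaries, local coin tossing can take exponential time, as in Ben-Or's protocol [11]. There, a single round in which $n$ fair coins fall favorably is enough, so the exponent is at most linear in $n$. We know of no earlier lower bound for the algorithms of [1], [2].

Our contributions are as follows; see also Table I.

First, we show that the worst-case exponent of synchronous QMW-MSR is at least quadratic in $n$ for all fixed $f,l\ge1$. For $\ln n\cdot\ln(2l)\le f\le n^{1-\varepsilon}/l$, we determine it up to a constant factor. The convergence proofs in [1], [2] wait until all agents round favorably for about $n$ consecutive steps. In this range of parameters, the exponent given by that argument cannot be improved by more than a constant factor.

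Second, in the same range we determine the exponent under randomized updates. Rare updates give a much smaller worst-case time than synchronous ones.

Third, we give a family of networks on which one hop takes polynomial time and two hops take time $2^{\Omega(\sqrt n)}$.

**Table I.** Logarithm of the worst-case expected agreement time from binary inputs, for $fl\le n^{1-\varepsilon}$.

| Updates | Further condition | Logarithm of the time |
|---|---|---|
| Synchronous | $f,l\ge1$ fixed | $\Omega(n^2)$ and $O(n^2\ln n)$ |
| Synchronous | $f\ge\ln n\cdot\ln(2l)$ | $\Theta(l\,n^2\ln n)$ |
| Fixed probability $p\in(0,1)$ | $f\ge\ln n\cdot\ln(2l)$ | $\Theta(n^2)$ |
| Probability $p=1/n$ | $f\ge\max\{1,4\log_2l\}$ | $\Theta(l\,n\ln n)$ |

Our main tool is the cumulative pebbling cost, which Alwen and Serbinenko [13] introduced for memory-hard functions. We use the depth-robust graphs of Erdős, Graham and Szemerédi [14], together with the pebbling bound and in-degree reduction of Alwen, Blocki and Pietrzak [15]. A combinatorial game of a similar kind underlies the slow relaxation of the East model [18]. The new steps here are a network of linear size that enforces the pebbling rules despite relaying, and the conversion of pebbling cost into agreement time.

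Section II states the model, and Section III constructs the networks. Sections IV and V treat synchronous and asynchronous updates. Section VI compares one and two hops on the same network, and Section VII concludes.

## II. Preliminaries and Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n$ nodes. A path consists of distinct nodes, and its number of hops is its number of edges. Paths ending at node $i$ are *independent* if any two of them share only $i$. The nodes are divided into normal nodes $\mathcal N$ and adversary nodes $\mathcal A$, with $|\mathcal A|\le f$. Throughout, $f,l\ge1$.

### A. Communication and Attack Models

Each normal node $i$ has a state $x_i[k]\in\mathbb Z$. At time $k$, it holds its own value and receives one message along each path of at most $l$ hops ending at $i$. This gives at most $n^l$ values.

If all nodes of a path are normal, its message carries the current state of its source. Otherwise, *Byzantine* adversaries may replace the value by any integer or drop the message. *Malicious* adversaries must in addition send the same values to all their out-neighbors. The adversaries may use the whole past, but they do not know the outcomes of future coin tosses.

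### B. The QMW-MSR Algorithm

A *cover* of a set of messages received by $i$ is a subset of $\mathcal V\setminus\{i\}$ that meets all their paths. An update of node $i$ consists of the following steps [1].

1. List the messages with values above $x_i[k]$, starting from the largest. Remove the longest initial segment that has a cover of at most $f$ nodes.
2. Do the same for the values below $x_i[k]$, starting from the smallest.
3. Let $y$ be the average of the remaining values, including $x_i[k]$. Set $x_i[k+1]=\lfloor y\rfloor$ with probability $\lceil y\rceil-y$, and $x_i[k+1]=\lceil y\rceil$ otherwise.

Our results hold for every rule that orders equal values in steps 1 and 2. We use three consequences of these steps.

- **(T1)** If the messages whose values differ from $x_i[k]$ have a cover of at most $f$ nodes, then $x_i[k+1]=x_i[k]$.
- **(T2)** Each of the two removed sets has a cover of at most $f$ nodes.
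- **(T3)** All remaining values lie between the smallest and the largest normal state. This holds because $\mathcal A$ covers all messages outside this interval.

At each time, each normal node updates with probability $p\in(0,1]$ and otherwise keeps its state. All coins are independent. The case $p=1$ is the synchronous algorithm. The case $p<1$ is the algorithm of [1] with randomized updates and no delays.

### C. Agreement Time

The *agreement time* $T$ is the first time at which all normal states are equal. By (T3), the interval spanned by the normal states never grows, so agreement persists.

Let $T^*(n,f,l,p)$ be the supremum of $\mathbb E[T]$ over:

- all $n$-node graphs that are $(f+1)$-strictly robust with $l$ hops, as defined below;
- all sets of at most $f$ Byzantine nodes and all their strategies;
- all initial states in $\{0,1\}$.

## III. Strictly Robust Graphs That Encode Pebbling

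### A. Strict Robustness with Multi-Hop Communication

**Definition 1** ([1], [7]). The graph $\mathcal G$ is *$(f+1)$-strictly robust with $l$ hops* if the following holds for every $\mathcal F\subset\mathcal V$ with $|\mathcal F|\le f$ and all nonempty disjoint $\mathcal V_1,\mathcal V_2\subset\mathcal V\setminus\mathcal F$. For some $a\in\{1,2\}$, a node of $\mathcal V_a$ has $f+1$ independent paths of at most $l$ hops in $\mathcal G-\mathcal F$ that start outside $\mathcal V_a$.

The next criterion is a multi-hop form of the usual way of growing robust graphs [3].

**Lemma 1.** *Suppose that the nodes can be ordered so that the first $3f+1$ form a complete directed graph, and every later node has $2f+1$ independent paths of at most $l$ hops that start at earlier nodes. Then $\mathcal G$ is $(f+1)$-strictly robust with $l$ hops.*

*Proof.* At least $2f+1$ nodes of the complete graph lie outside $\mathcal F$. One of the two sets, say $\mathcal V_1$, misses at least $f+1$ of them. Let $i$ be the earliest node of $\mathcal V_1$. If $i$ belongs to the complete graph, it has edges from these $f+1$ nodes. Otherwise, its $2f+1$ paths start outside $\mathcal V_1$, and at most $f$ of them meet $\mathcal F$. ∎

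### B. Cumulative Pebbling Cost

Let $H$ be a directed acyclic graph on $\{1,\dots,m\}$ that contains the path $1\to2\to\dots\to m$. We call the in-neighbors of a vertex its *parents*.

**Definition 2** ([13]). A *pebbling* of $H$ is a sequence of vertex sets $P_0,\dots,P_t$ such that $P_0=\emptyset$, $m\in P_t$, and every vertex of $P_{k+1}\setminus P_k$ has all its parents in $P_k$. The *cumulative cost* $\mathrm{cc}(H)$ is the minimum of $\sum_k|P_k|$ over all pebblings.

Because $H$ contains the path, every vertex belongs to some $P_k$. The following lemma combines results of [14] and [15]. Appendix A derives it in the form we need.

**Lemma 2.** *There are constants $c_0,C_0>0$ with the following property. For all sufficiently large $m$ and every integer $\delta\ge2$, there is a graph $H$ as above with in-degrees at most $\delta$, out-degrees at most $C_0\ln m$, and*
$$\mathrm{cc}(H)\ge c_0\,m^2\min\{1,\delta/\ln m\}.$$

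### C. Construction of the Network

Each vertex of $H$ will be represented by one agent, called a cell, whose value $0$ stands for a pebble. With relaying, a zero can pass through a cell that does not itself hold zero. To prevent this, a cell will hear its parents over paths of exactly $l$ hops.

A private path for each cell would cost a factor $l$ in the number of nodes. We therefore let many cells share one path through a binary tree. The receiving cell singles out the parent it needs by having direct edges from the other branches, so that one small cover removes the zeros of all those branches.

Fix integers $\delta\ge2$, $b\ge0$ and $r\ge2f+l+1$ such that
$$\delta(2b+1)\le f+1,\qquad\text{and}\qquad b=0\ \text{ or }\ 2^{b+1}\le l.\tag{1}$$
Take $H$ from Lemma 2. Each vertex shares a child with at most $C_0\delta\ln m$ other vertices. Color the vertices greedily so that vertices sharing a child get different colors, and cut each color class into *groups* of size at most $2^b$. This can be done with at most
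$$m/2^b+1+C_0\delta\ln m\tag{2}$$
groups. The parents of any vertex lie in different groups.

The network has the following nodes and edges, and no others.

1. **Core.** This is a complete directed graph on $\mathcal A\cup\mathcal K_1\cup\mathcal K_2$, where $|\mathcal A|=|\mathcal K_1|=f$ and $|\mathcal K_2|=f+1$.

2. **Cells.** These are nodes $v_1,\dots,v_m$.

3. **Wires.** For $a=0,\dots,f$, there is a path $w_{a,0}\to w_{a,1}\to\dots\to w_{a,l-1}$. Here $w_{0,0}=v_m$ and $\{w_{1,0},\dots,w_{f,0}\}=\mathcal K_1$. The other nodes of the wires are new.

4. **Selectors.** There is one for each group.
   - If $b=0$, the selector is a path of $l-1$ hops from the single cell of the group through new nodes.
   - If $b\ge1$, it is a new complete binary tree of depth $b$, directed toward its root and continued by a path of $l-2-b$ hops through new nodes. Each cell of the group has an edge to its own leaf. Every non-root node of the tree also has edges from $w_{1,l-2},\dots,w_{\delta b,l-2}$.

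   The last node of a selector is its *outlet*. For $l=1$ this is the cell itself. The *route* of a cell is its path of $l-1$ hops through the selector to the outlet. Its *side nodes* are the $b$ siblings of the tree nodes on its route.

5. **Inputs of a cell.** For each parent $i$ of $j$, put the outlet and the side nodes of $v_i$ into a set $\mathcal I_j$. These are at most $\delta(b+1)\le f+1$ nodes. Add nodes of $\mathcal K_2$ until $|\mathcal I_j|=f+1$. Every node of $\mathcal I_j\cup\mathcal A$ has an edge to $v_j$.

6. **Reservoir.** This is a complete directed graph on a set $\mathcal R$ of $r$ new nodes. Every node of $\mathcal A\cup\{w_{0,l-1},\dots,w_{f,l-1}\}$ has an edge to every node of $\mathcal R$. Call the new nodes of items 3 and 4 *relays*. Every node of $\mathcal R$ has an edge to every cell and every relay.

Every relay has at most $f$ in-neighbors outside $\mathcal R$. The number is one if $b=0$, and at most $\delta b+2\le f$ if $b\ge1$, by (1).

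**Lemma 3.** *This network is $(f+1)$-strictly robust with $l$ hops.*

*Proof.* We apply Lemma 1 to the order: core, $v_1,\dots,v_m$, reservoir, relays.

The cell $v_j$ has one path for each of the $2f+1$ nodes of $\mathcal I_j\cup\mathcal A$:

- For the outlet of a parent, take the route of that parent, followed by $v_j$.
- For a side node $u$, take $(w_{a,0},\dots,w_{a,l-2},u,v_j)$, using a different $a\in\{1,\dots,\delta b\}$ for each side node.
- For a node of $\mathcal K_2\cup\mathcal A$, take the direct edge.

These paths have at most $l$ hops and start at earlier nodes. They are independent because different parents use different selectors.

A reservoir node uses the $f+1$ wires and the $f$ edges from $\mathcal A$. A relay uses $2f+1$ edges from $\mathcal R$. ∎

## IV. Synchronous Network

Define
$$\kappa=\min\Big\{1,\ \frac{f}{\ln n\cdot\ln(2l)}\Big\}.$$

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$ such that the following hold for all $n\ge n_0$ and $f,l\ge1$ with $fl\le n^{1-\varepsilon}$.*

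*(a) We have $c\,n^2/l\le\ln T^*(n,f,l,1)\le2\,l\,n^2\ln n$.*

*(b) If $f\ge4\log_2l$, then $\ln T^*(n,f,l,1)\ge c\,\kappa\,l\,n^2\ln n$.*

*In particular, if $f\ge\ln n\cdot\ln(2l)$, then*
$$\ln T^*(n,f,l,1)=\Theta(l\,n^2\ln n).$$
*The lower bounds hold for malicious nodes that always send the value $1$.*

We prove three lemmas first. They are stated for general $p$, for use in Section V.

### A. Upper Bound

The first lemma quantifies the positive-probability argument of [1], [2]. As in the propagation argument of [4], we decide in advance which extreme value is to disappear.

**Lemma 4.** *Let $\mathcal G$ be $(f+1)$-strictly robust with $l$ hops, and let $\alpha=n^{-l}$. Let $D$ be the difference between the largest and the smallest initial normal state. Under every Byzantine strategy,*
$$\mathbb E[T]\le Dn\,(p\alpha)^{-n}(1-p+p\alpha)^{-n^2}.$$

*Proof.* Suppose that the normal nodes disagree at time $k$. Let $S_0$ be the set of those with the largest state $M$, and $S_0'$ the set of those with the smallest state. Obtain $S_{h+1}$ from $S_h$ by deleting every node that has $f+1$ independent paths of at most $l$ hops in $\mathcal G-\mathcal A$ starting outside $S_h$. Define $S'_{h+1}$ in the same way.

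While both sets are nonempty, one of them shrinks, by Definition 1. Hence $S_n=\emptyset$ or $S'_n=\emptyset$, and the state at time $k$ determines which. By symmetry, assume that $S_n=\emptyset$.

Let $E_h$ be the event that all normal nodes outside $S_h$ have states at most $M-1$ at time $k+h$. The event $E_0$ holds. Condition on a history in $E_h$, and suppose that a node $i\in\mathcal N\setminus S_{h+1}$ updates.

This node retains a value that is at most $M-1$. If its own state is not such a value, then that state is $M$ and $i\in S_h\setminus S_{h+1}$. It then receives such values along $f+1$ independent paths, and one of them remains by (T2). By (T3), its average is at most $M-\alpha$. Its new state is therefore at most $M-1$ with probability at least $\alpha$.

A node outside $S_h$ also stays below $M$ if it does not update. So the conditional probability of $E_{h+1}$ is at least
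$$(p\alpha)^{|S_h\setminus S_{h+1}|}(1-p+p\alpha)^n.$$
Multiplying over $h<n$, we see that the range of the normal states shrinks within $n$ steps with probability at least $(p\alpha)^n(1-p+p\alpha)^{n^2}$, whatever the past. At most $D$ such decreases are needed. ∎

### B. Lower Bound

Consider the network of Section III-C. The nodes of $\mathcal K_1\cup\mathcal K_2$ start at $0$, and all other nodes start at $1$. The nodes of $\mathcal A$ send $1$ as their own value and as every relayed value. By (T3), all states stay binary. Define
$$P[k]=\{j:x_{v_j}[k]=0\},\qquad\sigma=\min\{k:m\in P[k]\},\qquad q=\Big(\frac{2f+1}{r-f-l}\Big)^l.$$

**Lemma 5.** *We have $T>\sigma$. Moreover, at each time $k<\sigma$:*

*(i) every $j\in P[k+1]\setminus P[k]$ has all its parents in $P[k]$;*

*(ii) a cell that updates takes the value $0$ with conditional probability at most $q$, whatever its current value.*

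*Proof.* Call a time *regular* if all nodes of $\mathcal K_1\cup\mathcal K_2$ have value $0$ and all relays and reservoir nodes have value $1$. Time $0$ is regular. Fix a regular time $k<\sigma$, and call the path of a message with value $0$ a *zero path*. A zero path avoids $\mathcal A$ and starts in $\mathcal K_1\cup\mathcal K_2$ or at a cell.

*Zero paths and the reservoir.* Suppose that a zero path meets $\mathcal R$. Its first node in $\mathcal R$ is preceded by some $w_{a,l-1}$. The only in-neighbor outside $\mathcal R$ of a relay on a wire is its predecessor on that wire. Since the path does not start at a relay, it contains the whole wire. This accounts for all its $l$ hops. Thus:

$(*)$ A zero path that meets $\mathcal R$ consists of a whole wire and one final edge into $\mathcal R$.

*Time $k+1$ is regular.* We apply (T1) to three kinds of nodes.

- A normal core node receives messages only from the core, and $\mathcal A$ covers those with value $1$.
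- By $(*)$, the zero paths to a relay are covered by its in-neighbors outside $\mathcal R$. There are at most $f$ of these.
- By $(*)$ and $x_{v_m}[k]=1$, the zero paths to a reservoir node are covered by $\mathcal K_1$.

Hence all times $k\le\sigma$ are regular, and $T>\sigma$.

*Proof of (i).* Suppose that $v_j$ and $v_i$ both have value $1$, where $i$ is a parent of $j$. Let $\omega$ be the outlet of $v_i$. We show that the $f$ nodes of $\mathcal I_j\setminus\{\omega\}$ cover all zero paths to $v_j$. Then $v_j$ keeps its value by (T1).

Suppose that a zero path avoids these nodes. It also avoids $\mathcal A$ and $\mathcal R$, so its last edge is $(\omega,v_j)$. Follow it backward from $\omega$ for as long as it agrees with the route of $v_i$, and let $u$ be the node reached. If $u=v_i$, then all $l$ hops are used, so the source is $v_i$. This is impossible because $v_i$ has value $1$.

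Therefore $u$ is a relay, and it is not the source. Its predecessor on the zero path is not its predecessor on the route, is not a side node of $v_i$, and is not in $\mathcal R$. The only remaining possibility is that this predecessor is some $w_{a,l-2}$ and that $u$ is a non-root node of the tree. In particular, $u\ne\omega$.

The path then has $l-2$ hops along the wire, one hop to $u$, at least one hop to $\omega$, and one hop to $v_j$. This exceeds $l$, a contradiction.

*Proof of (ii).* By $(*)$, the zero paths to a cell lie in $\mathcal G-(\mathcal A\cup\mathcal R)$, where all in-degrees are at most $2f$. The cell thus holds at most $\sum_{h=0}^l(2f)^h\le(2f+1)^l$ zeros, including its own value.

By (T2), the removed ones have a cover of at most $f$ nodes. Every sequence of $l$ distinct reservoir nodes outside this cover delivers a value $1$ that remains. There are at least $(r-f-l)^l$ such sequences. The probability of rounding to $0$ is the fraction of zeros among the remaining values, which is at most $q$. ∎

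The cells must therefore carry out a pebbling before agreement can occur. It remains to bound the total probability of all pebblings.

**Lemma 6.** *Suppose that $q^{1/3}\le\theta\le1/5$, and let $\rho=1-p+5p\theta$. For every integer $t\ge0$,*
$$\operatorname{Prob}\{T\le t\}\le2t\,\theta^m\rho^{\mathrm{cc}(H)}.$$
*Consequently, $\mathbb E[T]\ge\frac18\theta^{-m}\rho^{-\mathrm{cc}(H)}$.*

*Proof.* Note that $\theta\le\rho\le1$. Put $X_k=|P[k]|$ and $B_k=|P[k]\setminus P[k-1]|$. Write $\mathbb E_k$ for expectation given the history up to time $k$.

Let $k<\sigma$. The next values of the cells are conditionally independent, so $\mathbb E_k[\theta^{-X_{k+1}-B_{k+1}}]$ is a product over the cells.

By Lemma 5(ii), a cell in $P[k]$ stays there with probability at most $1-p+pq$. Its factor is at most
$$(1-p)\theta^{-1}+p+pq\theta^{-1}\le\theta^{-1}(1-p+2p\theta).$$
By Lemma 5(i), an index $j\notin P[k]$ can enter only if $j=1$ or $j-1\in P[k]$. There are at most $X_k+1$ such indices, and each has a factor of at most $1+pq\theta^{-2}\le1+p\theta$. All other factors equal one.

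If $X_k\ge1$, then $X_k+1\le2X_k$. Also $(1-p+2p\theta)(1+p\theta)^2\le\rho$. Hence
$$\mathbb E_k\big[\theta^{-X_{k+1}-B_{k+1}}\big]\le\begin{cases}(\rho/\theta)^{X_k}&\text{if }X_k\ge1,\\ 2&\text{if }X_k=0.\end{cases}\tag{3}$$

Fix $s\ge0$. For $k>s$, let $J_k$ be the indicator of the event that $k\le\sigma$, $X_s=0$, and $X_{s+1},\dots,X_k\ge1$. Define
$$W_k=J_k\,\theta^{-X_k-\sum_{h=s+1}^kB_h}\,\rho^{-\sum_{h=s+1}^{k-1}X_h}.$$
By (3), we have $\mathbb E[W_{s+1}]\le2$ and $\mathbb E_k[W_{k+1}]\le W_k\mathbf 1\{k<\sigma\}$. Since $W_k=0$ for $k>\sigma$, it follows that
$$\mathbb E[W_k\mathbf 1\{\sigma=k\}]\le\mathbb E[W_k]-\mathbb E[W_{k+1}].$$
Summing over $k$ gives
$$\sum_{k>s}\mathbb E[W_k\mathbf 1\{\sigma=k\}]\le2.\tag{4}$$

If $J_k=1$ and $\sigma=k$, then $P[s],\dots,P[k]$ is a pebbling of $H$ by Lemma 5(i). In that case $\sum_{h=s+1}^kB_h\ge m$ and $\sum_{h=s+1}^kX_h\ge\mathrm{cc}(H)$. Since $\theta\le\rho$, we obtain $W_k\ge1/\beta$, where $\beta=\theta^m\rho^{\mathrm{cc}(H)}$.

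By (4), the probability that $\sigma$ is finite and $s$ is the last earlier time with $X_s=0$ is at most $2\beta$. Summing over $s<t$ and using $T>\sigma$ proves the first claim. For $t=\lfloor1/(4\beta)\rfloor$, it gives $\mathbb E[T]\ge(t+1)/2\ge1/(8\beta)$. ∎

*Proof of Theorem 1.* The upper bound is Lemma 4 with $p=1$ and $D\le1$.

For the lower bounds, take $b=0$ in (a) and $b=\max\{0,\lfloor\log_2l\rfloor-1\}$ in (b). In both cases, $2^b\le l$ and $2(2b+1)\le f+1$. Set
$$\delta=\min\Big\{\Big\lfloor\frac{f+1}{2b+1}\Big\rfloor,\lceil\ln n\rceil\Big\},\qquad m=\Big\lfloor\frac{2^bn}{8l}\Big\rfloor.$$
For large $n$, we have $\delta\ge2$, condition (1) holds, and $m\ge2^bn/(16l)\ge n^\varepsilon/16$. So Lemma 2 applies.

A selector contains at most $2l$ relays. By (2), the number of nodes outside the reservoir is at most
$$3f+1+m+(f+1)l+2l\big(m/2^b+1+C_0\delta\ln m\big)\le\tfrac38n+O(n^{1-\varepsilon}\ln^2n).$$
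Choose $r$ so that the total is $n$. For large $n$, both $r\ge2f+l+1$ and $r-f-l\ge n/2$ hold. Therefore
$$q\le(6f/n)^l\le n^{-\varepsilon l/2}.$$
The network is strictly robust by Lemma 3. Lemma 6 with $\theta=n^{-\varepsilon l/6}$ gives, for every $p$,
$$\ln T^*(n,f,l,p)\ge\frac\varepsilon6\,m\,l\ln n+\mathrm{cc}(H)\ln\frac1\rho-\ln8.\tag{5}$$
For $p=1$ and large $n$, we have $\rho=5\theta\le n^{-\varepsilon l/7}$.

In case (a), $m\ge n/(16l)$, so Lemma 2 gives $\mathrm{cc}(H)=\Omega\big(n^2/(l^2\ln n)\big)$. Substituting in (5) proves (a).

In case (b), we have $2^b\ge l/4$ and $2b+1\le3\ln(2l)$. Hence $\delta\ge\frac16\kappa\ln n$, and
$$m\ge n/64,\qquad\mathrm{cc}(H)=\Omega(\kappa n^2).\tag{6}$$
Substituting in (5) proves (b).

Finally, for large $n$, the condition $f\ge\ln n\cdot\ln(2l)$ implies $f\ge4\log_2l$ and $\kappa=1$. ∎

**Remark 1.** For $l=1$, our graphs are also $(f+1,f+1)$-robust [1, Lemma 1]. The lower bounds therefore apply to the setting of [2, Remark 3.4] with equal weights. For comparison, the flooding algorithm of [12] for malicious agents runs one phase for each candidate set of adversaries. For $f=1$, this is $O(n)$ phases, whereas one-hop QMW-MSR can need $2^{\Omega(n^2)}$ steps.

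**Remark 2.** For fixed $f$ and $l$, Theorem 1 leaves a factor $\ln n$ in the exponent undetermined. A better choice of $H$ in Lemma 6 cannot close this gap, because bounded in-degree implies $\mathrm{cc}(H)=O(m^2\ln\ln m/\ln m)$ [17].

## V. Asynchronous Network

In the synchronous algorithm, a cell needs an unlikely rounding at every step just to keep its zero. Under randomized updates, it can keep the zero by not updating. The next theorem measures the effect. Define
$$\Lambda=\min\Big\{\ln\frac1{1-p},\ l\ln n\Big\},$$
with $\Lambda=l\ln n$ when $p=1$.

**Theorem 2.** *For each $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$ such that the following holds. If $n\ge n_0$, $f\ge\max\{1,4\log_2l\}$, $fl\le n^{1-\varepsilon}$ and $1/n\le p\le1$, then*
$$c\,\big(l\,n\ln n+\kappa\,n^2\Lambda\big)\le\ln T^*(n,f,l,p)\le3\,l\,n\ln n+n^2\Lambda.$$
*The two bounds have the same order if $f\ge\ln n\cdot\ln(2l)$, and also if $p=1/n$.*

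*Proof.* The upper bound follows from Lemma 4, because $p\alpha\ge n^{-l-1}$ and $1-p+p\alpha\ge\max\{1-p,\alpha\}$.

For the lower bound, use the network from the proof of Theorem 1(b). Put $\gamma=n^{-\varepsilon l/7}$ and $u=\max\{1-p,\gamma\}$. For large $n$, we have $\gamma\le1/4$ and $\rho\le1-p+p\gamma$.

If $u\le1/4$, then $\rho\le2u\le\sqrt u$. Otherwise $u=1-p$ and $p<3/4$, so
$$\rho\le1-3p/4\le\sqrt{1-p}=\sqrt u.$$
In both cases, $\ln(1/\rho)\ge\varepsilon\Lambda/14$. Now apply (5) and (6).

The last statement holds because $\kappa=1$ in the first case and $n^2\Lambda\le2n$ in the second. ∎

**Remark 3.** In [1], [2], update times are randomized so that the adversaries cannot predict them. Theorem 2 shows a second benefit, which is present even against a constant attack. For $\ln n\cdot\ln(2l)\le f\le n^{1-\varepsilon}/l$, lowering $p$ from $1$ to $1/n$ divides the worst-case exponent by $\Theta(n)$.

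## VI. An Example Where a Second Hop Slows Agreement

The class of graphs in the definition of $T^*$ grows with $l$. Thus Theorem 1 does not compare relay ranges on one fixed network. The following example does.

For $d\ge4$, put $s=10d+21$. Take layers $L_0,\dots,L_{d+2}$ with
$$|L_0|=4,\qquad|L_1|=\dots=|L_d|=s,\qquad|L_{d+1}|=5s^2,\qquad|L_{d+2}|=2.$$
The layer $L_0$ is a complete directed graph. For $1\le j\le d+2$, every node of $L_{j-1}$ has an edge to every node of $L_j$. Both nodes of $L_{d+2}$ have edges to all nodes of $L_2,\dots,L_d$. Then $n=\Theta(d^2)$. By Lemma 1, the network is $2$-strictly robust with one hop, and hence with two.

**Proposition 1.** *Run the synchronous algorithm with $f=1$ on this network.*

*(a) With $l=1$, we have $\mathbb E[T]=O(\sqrt n\ln n)$ for every binary initial state and every attack by at most one Byzantine node.*

*(b) With $l=2$, there is a binary initial state for which $\mathbb E[T]=2^{\Omega(\sqrt n)}$ even though all nodes are normal.*

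The proof is in Appendix B. The slowdown arises because every path gets the same weight. With two hops, the two nodes of $L_{d+2}$ deliver most of the messages that the middle layers receive. The speedup from longer relays mentioned in [1] therefore does not hold on all networks.

## VII. Conclusion

We have determined the order of the worst-case exponent of QMW-MSR on strictly robust directed networks when $\ln n\cdot\ln(2l)\le f\le n^{1-\varepsilon}/l$. It is $l\,n^2\ln n$ for synchronous updates and $l\,n\ln n$ for updates with probability $1/n$. For fixed $f$ and $l$, the synchronous exponent lies between the orders $n^2$ and $n^2\ln n$, and its exact order remains open. Our lower bounds use directed edges, equal weights and unbiased rounding. They do not cover undirected networks or the other rounding probabilities permitted in [1].

## Appendix

### A. Proof of Lemma 2

An acyclic graph is *$(e,d)$-depth-robust* if deleting any set of at most $e$ vertices leaves a path with at least $d$ vertices. We use the following theorem of [14]; see also [16, Theorem 4.1].

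> There are constants $\eta,C>0$ such that, for all sufficiently large $N$, some acyclic graph on $N$ vertices has in-degrees at most $C\ln N$ and is $(\eta N,\eta N)$-depth-robust.

Put $s=\lceil C\ln m/(\delta-1)\rceil$ and $N=\lfloor m/(2s)\rfloor$. Take such a graph, numbered in topological order. At most $\eta N/2$ of its vertices have out-degree above $(2C/\eta)\ln N$. Delete their outgoing edges. The resulting graph $H_0$ is $(\eta N/2,\eta N)$-depth-robust.

We reduce the in-degree as in [15]. Start with the path $1\to\dots\to m$, and cut its first $2sN$ vertices into $N$ consecutive blocks of length $2s$. For each edge $(u,v)$ of $H_0$, add an edge from the last vertex of block $u$ to one of the first $s$ vertices of block $v$. Since $s(\delta-1)\ge C\ln N$, this can be done with at most $\delta-1$ added edges entering each vertex. The resulting graph $H$ satisfies both degree bounds.

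After at most $\eta N/2$ vertices of $H$ are deleted, $H_0$ still has a path through at least $\eta N$ untouched blocks. It yields a path in $H$ containing the last $s$ vertices of each of these blocks. Hence $H$ is $(e,d)$-depth-robust with $e=\eta N/2$ and $d=\lceil\eta Ns\rceil$.

We next recall the proof from [15] that $\mathrm{cc}(H)\ge ed$. Given a pebbling and a residue $a$ modulo $d$, let $U_a$ be the union of the sets $P_k$ with $k\equiv a$. Suppose that time $k$ is $h$ steps after the most recent time that is zero or congruent to $a$. Then every path of $H-U_a$ that ends in $P_k$ has at most $h$ vertices. For $h=0$, there is no such path. The induction step holds because a vertex of $P_k$ either lies in $P_{k-1}$ or has all its parents there.

Every vertex is pebbled at some time, and always $h\le d-1$. So $H-U_a$ has no path with $d$ vertices, which forces $|U_a|>e$. Summing over the $d$ residues gives $\sum_k|P_k|\ge ed$.

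Finally, $N\ge m/(4s)$ for large $m$, so
$$\mathrm{cc}(H)\ge\frac{\eta^2N^2s}{2}\ge\frac{\eta^2m^2}{32s}.$$
The lemma follows from $s\le(1+2C)\max\{1,(\ln m)/\delta\}$. ∎

### B. Proof of Proposition 1

*(a)* The layer $L_0$ receives no edges from outside. By Lemmas 1 and 4, its normal nodes agree in expected time $O(1)$. By symmetry, suppose that they agree on $0$.

From then on, a normal node of $L_1$ with value $0$ keeps it. One with value $1$ retains at least two zeros among at most five values, so it switches with probability at least $2/5$. All normal nodes of $L_1$ thus reach $0$ in expected time $O(\ln n)$. Restart the clock at that moment.

Let $y_j[k]$ be the largest probability that a normal node of $L_j$ has value $1$ at time $k$, and let $Y[k]=\max_jy_j[k]$. Then $y_0[k]=y_1[k]=0$.

Consider a normal node $i\in L_j$ with $j\ge2$, and put $u=|L_{j-1}|\ge s$. It holds at least $u$ values of normal nodes, counting its own, and it removes at most one of them.

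The sum of its remaining values is at most $2x_i[k]$ plus the sum of the states of its normal in-neighbors. If $x_i[k]=1$, this follows from (T3). If $x_i[k]=0$, an adversarial $1$ can remain only when a normal $1$ is removed in its place.

Node $i$ has at most two in-neighbors outside $L_{j-1}$. Therefore
$$y_j[k+1]\le\frac{u\,y_{j-1}[k]+4Y[k]}{u-1}\le y_{j-1}[k]+\frac{5Y[k]}{s-1}=y_{j-1}[k]+\frac{Y[k]}{2d+4}.$$
Let $\lambda=1-1/(2d+4)$. Induction on $k$ gives $y_j[k]\le j\lambda^k$, since $j-\frac12\le j\lambda$ for $j\le d+2$. The probability of disagreement after $k$ steps is thus at most $n(d+2)\lambda^k$. This gives $\mathbb E[T]=O(d\ln n)$.

*(b)* Let $L_0\cup L_1$ start at $0$ and all other nodes at $1$. The nodes of $L_0$ stay at $0$. Let $\tau$ be the first time at which a node of $L_{d-1}\cup L_d$ has value $0$. Before time $\tau$, the nodes of $L_{d+1}\cup L_{d+2}$ receive only ones. Hence they have value $1$ up to time $\tau$, and $T>\tau$.

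Consider $i\in L_j$ with $2\le j\le d$ at a time $k<\tau$. It receives $10s^2$ ones from $L_{d+1}$. A single node covers at most half of them, so at least $5s^2$ remain. Its zeros can only be its own value, the $s$ messages from $L_{j-1}$, and the at most $s^2$ messages from $L_{j-2}$.

Put $z_j[k]=\max_{i\in L_j}\operatorname{Prob}\{x_i[k]=0,\ k\le\tau\}$. Then
$$z_j[k+1]\le\frac{z_j[k]+s\,z_{j-1}[k]+s^2z_{j-2}[k]}{5s^2},\qquad2\le j\le d.$$
Since $1+2s+4s^2\le5s^2$, induction on $k$ gives $z_j[k]\le2^{1-j}$ for $0\le j\le d$. It follows that $\operatorname{Prob}\{\tau=k\}\le6s\,2^{-d}$ for every $k$. Hence $\operatorname{Prob}\{T\le t\}\le6st\,2^{-d}$, and
$$\mathbb E[T]\ge\frac{2^d}{24s}=2^{\Omega(\sqrt n)}.\qquad∎$$

## References

[1] L. Yuan and H. Ishii, "Resilient quantized consensus in multi-hop relay networks," arXiv:2502.08455, 2025.

[2] S. M. Dibaji, H. Ishii, and R. Tempo, "Resilient randomized quantized consensus," *IEEE Trans. Autom. Control*, vol. 63, no. 8, 2018. Remark numbering follows arXiv:1710.06994.

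[3] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 4, 2013.

[4] N. H. Vaidya, L. Tseng, and G. Liang, "Iterative approximate Byzantine consensus in arbitrary directed graphs," in *Proc. ACM PODC*, 2012.

[5] L. Su and N. H. Vaidya, "Reaching approximate Byzantine consensus with multi-hop communication," *Inf. Comput.*, vol. 255, 2017.

[6] L. Yuan and H. Ishii, "Resilient consensus with multi-hop communication," arXiv:2201.03214, 2022.

[7] L. Yuan and H. Ishii, "Asynchronous approximate Byzantine consensus: A multi-hop relay method and tight graph conditions," arXiv:2403.07640, 2024.

[8] A. Kashyap, T. Başar, and R. Srikant, "Quantized consensus," *Automatica*, vol. 43, no. 7, 2007.

[9] K. Cai and H. Ishii, "Convergence time analysis of quantized gossip consensus on digraphs," arXiv:1105.1668, 2011.

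[10] S. R. Etesami and T. Başar, "Convergence time for unbiased quantized consensus over static and dynamic networks," arXiv:1403.4109, 2014.

[11] M. Ben-Or, "Another advantage of free choice: Completely asynchronous agreement protocols," in *Proc. ACM PODC*, 1983.

[12] M. S. Khan, L. Tseng, and N. H. Vaidya, "Exact Byzantine consensus on arbitrary directed graphs under local broadcast model," in *Proc. OPODIS*, 2019.

[13] J. Alwen and V. Serbinenko, "High parallel complexity graphs and memory-hard functions," in *Proc. ACM STOC*, 2015.

[14] P. Erdős, R. L. Graham, and E. Szemerédi, "On sparse graphs with dense long paths," *Comput. Math. Appl.*, vol. 1, 1975.

[15] J. Alwen, J. Blocki, and K. Pietrzak, "Depth-robust graphs and their cumulative memory complexity," in *Proc. EUROCRYPT*, 2017, pp. 3–32.

[16] J. Alwen, J. Blocki, and K. Pietrzak, "Sustained space complexity," arXiv:1705.05313, 2017.

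[17] J. Alwen and J. Blocki, "Efficiently computing data-independent memory-hard functions," in *Proc. CRYPTO*, 2016.

[18] F. Chung, P. Diaconis, and R. Graham, "Combinatorics for the East model," *Adv. Appl. Math.*, vol. 27, 2001.
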